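# A learnability dichotomy for metarules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metarules fix the shapes of the clauses available to an inductive logic programming system, and resolution turns a few metarules into an infinite fragment of Datalog. Earlier work asks which fragments can be reduced to a few metarules. We ask which fragments can be learned efficiently. We answer this question for every set of biconnected dyadic metarules, finite or infinite, that derives the standard chain and conjunction metarules. The answer depends on a syntactic condition that we call *directedness*. If the set is directed, its programs can be learned exactly from entailment queries in polynomial time, with recursion and with no bound on the number of variables in a clause. If it is not, then, assuming pseudorandom functions in NC¹, no polynomial-time algorithm predicts noticeably better than guessing. This holds for every hypothesis language, even when the learner may query every predicate of the target. Having a finite reduction is therefore neither necessary nor sufficient for efficient learning.

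## 1 Introduction

An inductive logic programming (ILP) system must be told which clauses to consider. Meta-interpretive learning (MIL) [16] receives this information as *metarules*, which are clause templates with predicate variables. Three familiar metarules are:

$$
\begin{array}{ll}
\textit{chain} & P(A,B)\leftarrow Q(A,C),R(C,B)\\
\textit{conjunction} & P(A,B)\leftarrow Q(A,B),R(A,B)\\
\textit{inverse} & P(A,B)\leftarrow Q(B,A)
\end{array}
$$

Resolving these with each other produces clauses with any number of variables. Choosing metarules thus amounts to choosing a fragment of logic. We want this fragment to be expressive, and we want its programs to be efficiently learnable.

Cropper and Tourret [9] approached this choice through *derivation reduction*, which seeks a finite set of metarules that derives a given fragment. They showed that several natural dyadic fragments have no such set. However, a reduction only measures how concisely a fragment can be described. It does not say whether the fragment can be learned.

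In this paper, we study learnability directly and find that the two properties are independent. For instance, the three metarules above derive a fragment that is cryptographically hard to learn. By contrast, consider the metarule:

$$P(A,B)\leftarrow Q_1(A,C),Q_2(A,D),Q_3(C,D),Q_4(C,B),Q_5(D,B)$$

Up to the order of arguments, this is the first member of the irreducible family found by Cropper and Tourret. We can add the whole family, oriented in this way, to chain and conjunction. The resulting fragment has no finite reduction, yet it is learnable in polynomial time.

What matters is direction. In the second fragment, every literal leads from $A$ towards $B$. We identify the exact form of this property that efficient learning requires.

### 1.1 Contributions

- We define directed sets of metarules and state the dichotomy (Section 3).
- We give one polynomial-time algorithm that handles every directed set (Section 4).
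- We show how recursion can hide a Boolean formula from a learner that may query every predicate (Section 5).
- We show that every set that is not directed supports this construction (Section 6).

## 2 Related work

### 2.1 Metarules

Cropper and Muggleton [8] reduced sets of metarules by entailment, and Cropper and Tourret [9] compared this with reduction by subsumption and by derivation. Both papers assess efficiency by counting hypotheses and by experiment. These methods describe particular search procedures, whereas our lower bound applies to all polynomial-time learners.

### 2.2 Learning Horn theories from queries

Propositional Horn theories are learnable in polynomial time from membership and equivalence queries [2, 11]. Khardon [13] extended this result to function-free first-order theories (see also [4]). His algorithms are exponential in the number of variables per clause, which he identified as the main gap between the upper and lower bounds.

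This dependence is known to be avoidable for non-recursive rules [6], for monadic rules whose bodies are directed trees [15], and with more informative queries [20]. Arimura [5] and Reddy and Tadepalli [19] learn acyclic programs under further conditions, such as constrained clauses or a polynomial-time subsumption test.

Our algorithm combines three ideas from this literature: the ordered list of [2], the minimised products of [6], and the treatment of earlier atoms first in [5, 19]. Our addition is to unfold an arbitrary counterexample so that it carries an order preserved by products. No subsumption test is then needed.

### 2.3 Hardness of learning

The use of pseudorandom functions against learners goes back to Valiant [21]. Cohen [7] proved cryptographic hardness for recursive logic programs without membership queries. Angluin and Kharitonov [3] proved hardness with membership queries for Boolean formulas, nondeterministic automata, and grammars. Dalmau [10] proved a learnability dichotomy for quantified Boolean formulas.

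In the last two works, the learner cannot inspect the gates, states, or quantified variables of the target. In our setting it can inspect every predicate, and both the propositional and the non-recursive cases are easy. Our construction therefore needs a new way to hide information. It uses a random body that maps to small structures only in prescribed ways, in the spirit of sparse incomparability [18].

## 3 The learning problem

### 3.1 Preliminaries

All clauses are constant-free Datalog clauses with dyadic predicates. We view a conjunction of literals as a finite structure whose elements are its variables. A *match* of a conjunction in a structure is a homomorphism.

For a program $T$, let $\mathrm{cl}_T(I)$ be the least model of $T$ containing the structure $I$. Then $T\models(\alpha\leftarrow I)$ if and only if $\alpha\in\mathrm{cl}_T(I)$. A homomorphism between two structures is also a homomorphism between their closures.

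### 3.2 Metarules as graphs

We assume that the predicate variables of a metarule are distinct. We identify a metarule with a directed multigraph that has one edge for each body literal. The *head* of the graph is the pair $(s,t)$ of head variables. Every vertex counts as reachable from itself.

**Definition 1 (Biconnected metarule).** A metarule is *biconnected* if $s\ne t$ and, ignoring directions, every edge lies on a simple path from $s$ to $t$.

This class includes the chained metarules of [8], and the irreducible family and the $D^*$ set for string transformations in [9].

Resolution replaces an edge $(u,v)$ by a fresh copy of a graph whose head is identified with $(u,v)$. Let $\langle M\rangle$ be the closure of $M$ under this operation. An *$M$-program* is a finite set of instances of metarules in $\langle M\rangle$. Chain subdivides an edge and conjunction duplicates an edge.

**Definition 2 (Directed set).** A metarule is *forward* if:

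1. it has no directed cycle,
2. every vertex is reachable from $s$, and
3. $t$ is reachable from every successor of $s$.

It is *backward* if its mirror image, obtained by swapping the arguments of every literal including the head, is forward. A set is *directed* if all its members are forward or all its members are backward.

| Body, with head $P(A,B)$ | Forward | Backward |
|---|---|---|
| $Q_1(A,C),Q_2(C,B)$ | ✓ | ✓ |
| $Q_1(A,C),Q_2(C,B),Q_3(C,D),Q_4(B,D)$ | ✓ | × |
| $Q_1(A,C),Q_2(C,B),Q_3(D,C),Q_4(D,A)$ | × | ✓ |
| $Q_1(A,B),Q_2(A,C),Q_3(B,C)$ | × | × |
| $Q_1(B,A)$ | × | × |

*Table 1. Examples of biconnected metarules.*

**Lemma 1 (Closure).** Resolution preserves each of the properties biconnected, forward, and backward.

*Proof.* For the first property, splice a simple path of the inserted graph into a simple path through the replaced edge. Inserting a forward graph at $(u,v)$ leaves reachability among the old vertices unchanged and creates no cycle. Every new vertex is reachable from $u$, and every new successor of $u$ reaches $v$. Also $v\neq s$, because $s$ has no incoming edge. So the result is forward. The backward case is symmetric. ∎

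### 3.3 Learning from entailment

The learner knows the predicates of an unknown target $T$. An *example* is any clause over these predicates, and is positive if $T$ entails it. A *membership query* asks for the label of an example. An *equivalence query* proposes a program $H$ over the same predicates. Unless $H$ and $T$ are logically equivalent, it returns a *counterexample*, which is a clause entailed by exactly one of them.

**Definition 3 (Exact learning [1]).** An *exact learner* asks these queries until an equivalence query succeeds. It runs in polynomial time if, at every moment, the time used is polynomial in the size of $T$, the number of predicates, and the size of the largest counterexample so far. It is *cautious* if $T$ entails all its hypotheses.

**Definition 4 (Prediction [3]).** A *predictor* receives a bound $\sigma$ on the sizes of the target and the examples. It may ask membership queries and draw labelled examples from an unknown distribution. It must then label a fresh example from that distribution without further queries. A class is *predictable* if error $\varepsilon$ can be achieved in time polynomial in $\sigma$ and $1/\varepsilon$. It is *weakly predictable* if, for some $c$, success probability $1/2+\sigma^{-c}$ can be achieved in time $\sigma^c$.

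A predictor may use any internal representation, including programs with invented predicates.

**Assumption 1.** There are a constant $b$ and a keyed family of functions $\{0,1\}^n\to\{0,1\}$, each with a Boolean formula of size at most $n^b$, that no probabilistic polynomial-time oracle algorithm distinguishes from a random function with non-negligible advantage.

Pseudorandom functions in NC¹ satisfy this assumption. They exist under the decisional Diffie–Hellman assumption, and also if factoring Blum integers is hard [17].

**Theorem 1 (Dichotomy).** Let $M$ be a finite or infinite set of biconnected dyadic metarules such that $\langle M\rangle$ contains chain and conjunction.

1. If $M$ is directed, then $M$-programs have a cautious polynomial-time exact learner. If $M$ is also finite, they are predictable.
2. If $M$ is not directed, then $M$-programs have no cautious exact learner whose queries have polynomial total size, whatever its running time.
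3. If $M$ is not directed and Assumption 1 holds, then $M$-programs are not weakly predictable and have no polynomial-time exact learner.

Parts 1 and 2 are unconditional.

## 4 Learning with directed metarules

By symmetry and Lemma 1, we may assume that the target $T$ consists of forward clauses. Suppose it has $m$ clauses, $p$ predicates, and at most $k$ variables per clause. We write $\mathrm{cl}$ for $\mathrm{cl}_T$. The learner computes $\mathrm{cl}(I)$ with one membership query for each possible fact.

### 4.1 Ripe structures

In a structure without directed cycles, write $u<v$ if there is a nonempty directed path from $u$ to $v$. A pair $(u,v)$ is *below* $(s,t)$ if $s<u$, or if $u=s$ and $v<t$. This is a strict partial order, and homomorphisms preserve it.

Suppose a forward clause matches with its head at $(s,t)$. By Definition 2, $s<t$ and every body literal lies at or below $(s,t)$. In particular, the closure of an acyclic structure is acyclic and has the same order.

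A *marked structure* $X$ is an acyclic structure with a distinguished pair, its *mark*. A clause *covers* $X$ if its body matches with the head at the mark. If the head is also false there, then $X$ *violates* the clause. The product of marked structures is their direct product, marked at the product of the marks.

**Definition 5 (Ripe and open).** $X$ is *ripe* if it agrees with $\mathrm{cl}(X)$ at every pair below the mark. It is *open* if it differs from $\mathrm{cl}(X)$ at the mark.

**Lemma 2.** Ripeness is preserved by products and by induced substructures that contain the mark. A ripe structure is open if and only if it violates a clause of $T$.

*Proof.* A fact derived below the mark of a product projects to a fact derived below the mark of each factor. It therefore belongs to both factors, and so to the product. The same argument applies to the inclusion of an induced substructure.

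If a ripe structure is open, consider the first new fact derived at the mark. Its premises lie at or below the mark, so they already belong to the structure. The clause used is thus violated. The converse is immediate. ∎

For ripe and open $X$, obtain $\mathrm{trim}(X)$ by deleting unmarked elements one at a time, for as long as some deletion leaves the structure open. Every violating match in the result is surjective, since a missed element could be deleted. Hence $\mathrm{trim}(X)$ has at most $k$ elements.

Let $\mathrm{clauses}(X)$ consist of the clauses $\alpha\leftarrow X$, where $\alpha$ ranges over the facts of $\mathrm{cl}(X)$ at the mark.

### 4.2 Learning algorithm

Let $O_\ell$ be the structure on $\{1,\dots,\ell\}$ in which every predicate is the strict order. Algorithm 1 uses it to unfold the cycles of a counterexample. A *round* is one iteration of the inner while loop.

**Algorithm 1**

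```
H := ∅;  list := empty
while the equivalence query on H returns a counterexample, with body D:
    while cl(D) ≠ D:
        X := the first of D×O_1, D×O_2, ... that differs from its closure
        mark X at a pair where it differs and below which it does not
        for each entry X_i of the list, in order, such that X_i×X is open:
            Y := trim(X_i×X)
            if the projection Y → X_i is not an isomorphism:
                replace X_i by Y; add clauses(Y) to H; end the round   (refine)
            if some P holds at the mark of cl(X_i) but not of X:
                add to D the projection of this fact; end the round    (infer)
        append trim(X) to the list; add clauses(trim(X)) to H          (append)
```

**Proposition 1 (Algorithm 1 correctness).** Algorithm 1 is a cautious polynomial-time exact learner for programs of forward clauses. It asks $O(mp^2k^3)$ equivalence queries.

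*Proof.* Every clause added to $H$ follows from $T$, so all counterexamples are positive.

If $\mathrm{cl}(D)\ne D$, some clause has a match in $D$ with a false head. A topological numbering of its variables lifts this match to $D\times O_k$. So $X$ is found with $\ell\le k$, and it is ripe and open.

We first observe:

(∗) If $X$ violates $C\in T$, $C$ covers $X_i$, and the round reaches entry $i$, then the round ends at entry $i$.

Indeed, $X_i\times X$ violates $C$ and is therefore open. The head predicate of $C$ holds at the mark of $\mathrm{cl}(X_i)$ but not of $X$. So either *refine* or *infer* applies.

*The list has at most $m$ entries.* We maintain the invariant that a clause of $T$ violated by an entry covers no earlier entry. For *append*, this follows from (∗).

Suppose *refine* replaces $X_i$ by $Y$, and $Y$ violates $C$. Then $C$ covers both $X_i$ and $X$, and one of them violates it. So $C$ covers no earlier entry, by the invariant in the first case and by (∗) in the second. Every clause that covers $Y$ also covered $X_i$, so the invariant persists for later entries.

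Each entry violates some clause, and by the invariant no two entries violate the same one.

*Each entry is refined $O(p^2k^3)$ times.* Every predicate true at the mark of $Y$ is true at the mark of $X_i$. Suppose none is lost. Then a violating match in $Y$ projects to a violating match in $X_i$, so the projection is surjective. As it is not an isomorphism, $Y$ has either more elements, or equally many elements and fewer facts. Thus the triple

$$(\text{number of facts at the mark},\ -\text{number of elements},\ \text{number of facts})$$

decreases lexicographically. It takes at most $(p+1)k(pk^2+1)$ values.

*Every counterexample changes the list.* In an *infer* step we have homomorphisms $X_i\cong Y\to X\to D$. So the added fact follows from $D$ by a clause already in $H$. The fact is new in $D$, because it is missing from $X$ and its projection to $O_\ell$ is true. There are therefore only polynomially many *infer* steps per counterexample.

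When the inner loop ends, $D$ contains the head of the counterexample, and every added fact was derived using $H$. So $H$ now entails the counterexample, which requires at least one *refine* or *append* step.

These bounds give the number of equivalence queries, and each round takes polynomial time. ∎

### 4.3 Prediction

Evaluating $H$ may be NP-hard, so prediction needs one more step. We use a variant of the existential pebble game [14].

**Proposition 2.** If $M$ is finite and directed, then $M$-programs are predictable.

*Proof.* A *simulation* from $X$ to $I$ is a relation $\sim$ between pairs of $X$ and pairs of $I$ such that, whenever $u\sim v$:

1. every predicate true at $u$ is true at $v$, and
2. for every $G\in M$ and every map $f$ from its vertices to $X$ that sends the head to $u$, some map $f'$ to $I$ sends the head to $v$ and satisfies $f(e)\sim f'(e)$ for every edge $e$.

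For fixed $M$, the largest simulation is computable in polynomial time by repeatedly deleting pairs that fail a condition. Every homomorphism induces a simulation.

Condition 2 extends to $\langle M\rangle$ by induction on resolution steps. Induction on derivations then shows that every predicate true at $u$ in $\mathrm{cl}(X)$ is true at $v$ in $\mathrm{cl}(I)$.

Now evaluate $H$ by firing each clause wherever a simulation sends its head pair, until nothing changes. This takes polynomial time, and the result lies between $\mathrm{cl}_H(I)$ and $\mathrm{cl}(I)$. Any example misclassified by this evaluation is therefore a counterexample to $H$. Replacing equivalence queries by random samples, as in [1], gives a predictor. ∎

## 5 Hiding a formula in a program

A clause body can spell out a Boolean formula. Without recursion, a learner can take such a body apart by queries. We prevent this by padding the formula with a secret random tautology. With high probability, a query can then match the padded body only if it contains copies of certain standard examples, or is settled by public rules. Recursion fires the clause on those copies and carries the results to the head. The answer reveals values of the formula and nothing else.

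### 5.1 Frames

Fix integers $K\geq1$ and $n\ge2$. A *point* is an element $j\in\{0,\dots,n-1\}^K$. The *labels* are the predicates $N_{i,v}$ for $1\le i\le K$ and $0\le v<n$. The label $N_{i,v}$ is *true at $j$* if $j_i\ne v$. A *formula* is built from labels and $\top$ using $\wedge$ and binary $\vee$.

From now on, $x,y,z,d,h$ denote pairs. We use four conjunctions $\mathit{Top}(x,y)$, $\mathit{Or}(x,y,z)$, $\mathit{Leaf}(x)$, and $\mathit{Ctx}(x)$, whose other variables are fresh at each occurrence. None of them mentions the further predicate $\mathit{Goal}$. We translate formulas into bodies as follows:

$$
\begin{aligned}
[N](x)&=N(x) & [\theta\wedge\theta'](x)&=[\theta](x),[\theta'](x)\\
[\top](x)&=\mathit{Leaf}(x) & [\theta\vee\theta'](x)&=\mathit{Or}(x,y,z),[\theta](y),[\theta'](z)
\end{aligned}
$$

Let $J_j(x)$ consist of $\mathit{Ctx}(x)$, $\mathit{Leaf}(x)$, and $N(x)$ for every label $N$ true at $j$. The *standard example* $E_j$ is the clause $\mathit{Goal}(x)\leftarrow J_j(x)$.

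Given a program $\Pi$, write $\alpha\Rightarrow\beta$ if, in every model of $\Pi$, each match of $\alpha$ yields a match of $\beta$ that agrees with it on the displayed pairs.

**Definition 6 (Frame).** The four conjunctions and a program $\Pi$ form a *frame* if:

**(F1)** $\mathit{Top}(x,y)\Rightarrow \mathit{Ctx}(y)$ and $\mathit{Ctx}(x),\mathit{Or}(x,y,z)\Rightarrow \mathit{Ctx}(y),\mathit{Ctx}(z)$. For every label $N$,
$$\mathit{Ctx}(x),\mathit{Or}(x,y,z),N(x)\Rightarrow N(y),N(z).$$

**(F2)** The clauses of $\Pi$ that mention $\mathit{Goal}$ are exactly:
$$
\begin{aligned}
\mathit{Goal}(x)&\leftarrow \mathit{Top}(x,y),\mathit{Goal}(y)\\
\mathit{Goal}(x)&\leftarrow \mathit{Or}(x,y,z),\mathit{Goal}(y),\mathit{Goal}(z)\\
\mathit{Goal}(x)&\leftarrow N_{i,0}(x),\dots,N_{i,n-1}(x)\qquad(1\le i\le K)
\end{aligned}
$$

**(F3)** $\mathit{Ctx}(x),\mathit{Leaf}(x)\Rightarrow \mathit{Top}(x,x),\mathit{Or}(x,x,d_1),\mathit{Or}(x,d_2,x)$ for some pairs $d_1,d_2$, where each $d_i$ has all labels and satisfies $\mathit{Or}(d_i,d_i,d_i)$ and $\mathit{Leaf}(d_i)$.

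**(F4)** For every point $j$, there is a model $W_j$ of $\Pi$ with at most five elements, whose relations are closed under a common semilattice operation. It has two pairs $\mathbf0$ and $\mathbf1$ such that:

- $\mathbf0$ has all labels, $\mathbf1$ has exactly those true at $j$, and no other pair has any,
- $\mathit{Goal}$ holds only at $\mathbf0$, and $J_j$ matches at $\mathbf1$,
- in every match of $\mathit{Top}(x,y)$ or $\mathit{Or}(x,y,z)$, the displayed pairs lie in $\{\mathbf0,\mathbf1\}$ and satisfy $x=y$ or $x=y\vee z$ respectively.

We say that $M$ *has frames* if, for all $K$ and $n$, there is a frame such that $\Pi$ and all clauses $\mathit{Goal}(x)\leftarrow \mathit{Top}(x,y),[\theta](y)$ are instances of $\langle M\rangle$. We also require that $\Pi$, the four conjunctions, and $W_j$ have size $O(Kn)$ and are efficiently constructible. The number of variables in each conjunction and each clause of $\Pi$ must depend only on $M$.

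For the rest of this section, assume that $M$ has frames.

### 5.2 The target program

Let $n=q^K$, where $q$ is a power of two that is large compared with $K$. A *colouring* $g$ assigns a colour $g(i,v)\in\{0,\dots,q-1\}$ to each label $N_{i,v}$. For $\gamma\in\{0,\dots,q-1\}^K$, put

$$\psi_{g,\gamma}=\bigwedge\{N_{i,v}: g(i,v)\ne\gamma_i\},$$

where an empty conjunction is $\top$. This formula is true at $j$ exactly when $g(i,j_i)=\gamma_i$ for all $i$. For $2\le r\le q$, let $g_r(i,v)=v\bmod r$.

Given a formula $\chi$ and a secret colouring $g$, define

$$\varphi=\bigvee_\gamma\Big(\psi_{g,\gamma}\wedge\bigwedge_{r=2}^{q}\ \bigvee_{\gamma'}\big(\psi_{g_r,\gamma'}\wedge\top\wedge\chi\big)\Big).$$

The formulas $\varphi$ and $\chi$ agree at every point. We compare two programs:

$$
\begin{aligned}
T&=\Pi\cup\{\mathit{Goal}(x)\leftarrow \mathit{Top}(x,y),[\varphi](y)\}\\
T^*&=\Pi\cup\{E_j:\chi\text{ is true at }j\}
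\end{aligned}
$$

The target $T$ is a small $M$-program. The program $T^*$ may be large, but it depends only on the truth table of $\chi$.

**Lemma 3.** If $\chi$ is true at $j$, then $T\models E_j$. Otherwise, $W_j$ is a model of $T$ that falsifies $E_j$. In particular, $T\models T^*$.

*Proof.* Take a match of $J_j(x)$ in a model of $\Pi$. By (F3) and induction, every formula matches at $d_1$ and $d_2$. A second induction shows that every formula true at $j$ matches at $x$: for a disjunction, send a true disjunct to $x$ and the other to $d_1$ or $d_2$. Since $\mathit{Top}(x,x)$ holds, the first claim follows.

By (F4) and induction, a formula matches at $\mathbf1$ in $W_j$ only if it is true at $j$. So if $\chi$ is false at $j$, the secret clause can fire only at $\mathbf0$, where $\mathit{Goal}$ already holds. ∎

Let $I$ be any structure. By (F2), its closures under $\Pi$, $T$, and $T^*$ differ only on $\mathit{Goal}$. For a pair $u$, let

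$$A_i(u)=\{v:N_{i,v}(u)\notin\mathrm{cl}_\Pi(I)\}.$$

The *box* of $u$ is $A_1(u)\times\dots\times A_K(u)$. By (F2), $\mathit{Goal}$ is derived at every pair with an empty box.

Put $\delta=2K^2$. Call $g$ *good for $I$* if $g(i,\cdot)$ is nonconstant on every set $A_i(u)$ with more than $\delta$ elements.

**Lemma 4 (Hiding).** If $g$ is good for $I$, then $\mathrm{cl}_T(I)=\mathrm{cl}_{T^*}(I)$.

*Proof.* By Lemma 3, it suffices to show that $\mathrm{cl}_{T^*}(I)$ satisfies the secret clause. Take a match of its body. This assigns a pair to each occurrence of a subformula. By (F1), all these pairs satisfy $\mathit{Ctx}$, and boxes can only shrink from a formula to its subformulas.

*Step 1. If a subformula is false at $j$ and its box is contained in $\{j\}$, then its pair satisfies $\mathit{Goal}$.* We use induction on the subformula. A false label makes the box empty. A false conjunction has a false conjunct at the same pair. A false disjunction has two false disjuncts, and (F2) applies.

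*Step 2. If an inner disjunct $\psi_{g_r,\gamma'}\wedge\top\wedge\chi$ has at most one point in its box, then its pair $u$ satisfies $\mathit{Goal}$.* We may assume that the box is $\{j\}$. If $\chi$ is false at $j$, use Step 1. Otherwise $E_j\in T^*$. Its body matches at $u$, which satisfies $\mathit{Ctx}$, $\mathit{Leaf}$, and every label true at $j$.

*Step 3. The pair $u$ of every outer disjunct satisfies $\mathit{Goal}$.* The conjunct $\psi_{g,\gamma}$ makes $g(i,\cdot)$ constant on $A_i(u)$. Since $g$ is good, $|A_i(u)|\le\delta$ for every $i$.

Multiply together all positive differences between two members of the same set $A_i(u)$. The product is at most $n^{K\delta^2}$, so it has at most $K^2\delta^2\log_2q$ prime factors. For large $q$, some prime $r\le q$ does not divide it. Then $g_r(i,\cdot)$ is injective on each $A_i(u)$.

Every inner disjunct for this $r$ therefore has at most one point in its box. Step 2 and (F2) give $\mathit{Goal}(u)$.

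Finally, (F2) carries $\mathit{Goal}$ through the outer disjunction and through $\mathit{Top}$ to the head. ∎

**Lemma 5.** Fix $\chi$ and choose $g$ uniformly at random. Suppose an algorithm adaptively asks for the labels of at most $\tau$ clauses, each with at most $\tau$ variables, where $\tau^3\le n^K$. Its runs against $T$ and $T^*$ coincide with probability at least $1-Kn^{-K}$.

*Proof.* The run against $T^*$ does not depend on $g$. Its clauses contain at most $\tau^3$ pairs. A random colouring is constant on a given set of more than $\delta$ elements with probability at most $q^{-\delta}=n^{-2K}$. By a union bound, $g$ is good for all the bodies except with probability $Kn^{-K}$. Lemma 4 then shows, one query at a time, that the runs coincide. ∎

We also use the following property of $T^*$. The clause $E_j$ can contribute a fact beyond those of $\Pi$ only at a pair whose box is exactly $\{j\}$. Call such points $j$ *relevant* to the structure. The closure under $T^*$ depends only on the values of $\chi$ at relevant points, and is computable from them in polynomial time.

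### 5.3 Lower bounds

If $\chi$ has size $O(n^{b+1})$, then $T$ has size $O(K^2n^{b+5})$. For large $n$, this is at most $\sigma=n^a$, where $a=b+6$. The exponent $a$ does not depend on $K$. To defeat a learner with budget $\tau=\sigma^c$, we take $a$ and $c$ to be positive integers and choose $K=5ac$. There are then $n^K=\tau^5$ points.

**Proposition 3 (Cautious learning).** If $M$ has frames, then $M$-programs have no cautious exact learner whose queries have polynomial total size.

*Proof.* Take $\chi=\top$ and $b=0$. All our counterexamples will have size at most $\sigma$, so such a learner has a budget $\tau=\sigma^c$. Run it against $T^*$. Stop the run if it exceeds the budget or proposes a hypothesis that $T^*$ does not entail.

Any other hypothesis $H$ follows from $\Pi$ and the clauses $E_{j'}$ for points $j'$ relevant to its bodies. There are at most $\tau^3$ such points, so choose a different point $j$. By (F4), $W_j$ satisfies $E_{j'}$ for all $j'\ne j$, and hence satisfies $H$. It falsifies $E_j$, which we return as the counterexample.

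By Lemma 5, there is a $g$ for which $T$ and $T^*$ agree on every clause in the queries made within the budget. The run is then a legal run against $T$ in which no equivalence query succeeds. So the learner either exceeds its budget or is not cautious. ∎

**Proposition 4 (Unpredictability).** If $M$ has frames and Assumption 1 holds, then $M$-programs are not weakly predictable. This holds even for the targets above, with $K$ and $n$ known and with the uniform distribution on the examples $E_j$.

*Proof.* Suppose a predictor runs in time $\tau=\sigma^c$ and has advantage $1/\tau$. Given an oracle $f:\{0,1\}^n\to\{0,1\}$, let $\chi(j)$ be the value of $f$ on the binary encoding of $j$, padded with zeros. Run the predictor against $T^*$ and accept if its prediction is correct. This takes time polynomial in $n$.

Suppose $f$ belongs to the pseudorandom family. Each input bit or negated input bit is a condition on one coordinate $j_i$, and is therefore a conjunction of at most $n$ labels. So $\chi$ has a formula of size $O(n^{b+1})$, and $T$ has size at most $\sigma$ for every $g$. By Lemma 5, we accept with probability at least $1/2+1/\tau-K\tau^{-5}$.

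Suppose $f$ is random. Before the test example is drawn, the simulation inspects $\chi$ at no more than $\tau^3$ points. At every other point, the label is an independent fair bit. We accept with probability at most $1/2+\tau^{-2}$.

The difference is at least $1/(2\tau)$ for infinitely many $n$, which contradicts Assumption 1. ∎

Exact learning does not automatically imply prediction when hypotheses are hard to evaluate. The semilattice in (F4) closes this gap.

**Proposition 5 (Exact learning).** If $M$ has frames and Assumption 1 holds, then $M$-programs have no polynomial-time exact learner.

*Proof.* Constraint satisfaction over relations closed under a semilattice operation is solvable in polynomial time, including when some variables have prescribed values [12]. By trying each assignment to the head of each clause, we can thus decide whether $W_j$ is a model of a given program $H$. If it is not, we find a missing fact $\alpha$ that $H$ derives.

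Use $H$ to predict that $E_j$ is positive exactly when $W_j$ is not a model of $H$. Every mistake gives a counterexample of size at most $\sigma$:

- If $E_j$ is positive and $W_j$ is a model of $H$, return $E_j$.
- If $E_j$ is negative and $W_j$ is not a model of $H$, return $\alpha\leftarrow W_j$. By Lemma 3, $T$ does not entail this clause.

We can therefore replace equivalence queries by random samples [1]. This gives a predictor with success probability at least $3/4$ and running time $\sigma^c$, where $c$ does not depend on $K$. Proposition 4 excludes such a predictor. ∎

## 6 Metarules that are not directed

Let $M$ be as in Theorem 1, and suppose it is not directed. It remains to show that $M$ has frames. We first show that it suffices to derive graphs that can be traversed in both directions. We then find such graphs in three cases.

### 6.1 Links

A *link* is a graph in $\langle M\rangle$ with a second distinguished pair, its *port*, such that adding an edge at the port gives another graph in $\langle M\rangle$. Any edge can serve as a port, by conjunction. Subdividing the edges of a link gives a link, and so does gluing the head of one link to the port of another.

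We use four links $\Lambda_{\rm top},\Lambda_0,\Lambda_1,\Lambda_2$. Each has a subgraph, its *collar*, that contains the port and avoids the head. The four collars are isomorphic by maps that preserve the ports.

We also allow a *rooted* variant. Here the first vertex of every port is $s$, and every vertex is reachable from $s$. The collar contains the second vertex of the port and still avoids the head.

Let $S,L,R$ be predicates, which we call *roles*. For a list $\rho$ of roles, the conjunction $\Lambda[\rho](x,y)$ is the link with head $x$ and port $y$. It has the roles $\rho$ on every edge and all three roles on the edges of the collar.

Let $\mathit{Ctx}(x)$ be a copy of the collar with port $x$ and all three roles on its edges. It may also contain literals of one further predicate, $\mathit{Any}$.

**Definition 7 (Kit).** These data and a finite set of auxiliary clauses form a *kit* if the following hold, where $\Rightarrow$ refers to the auxiliary clauses:

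**(C1)** $\mathit{Ctx}(x),\Lambda_i[\rho](x,y)\Rightarrow \mathit{Ctx}(y),\Lambda_{i+1}[\rho](y,x)$ for $i\in\{0,1\}$ and every role $\rho$.

**(C2)** $\Lambda_{\rm top}[S](x,y)\Rightarrow \mathit{Ctx}(y)$, and $\mathit{Ctx}(x),\Lambda_0[S](x,y)\Rightarrow\Lambda_{\rm top}[S](x,x)$.

**(C3)** The auxiliary clauses are instances of $\langle M\rangle$ over the roles and $\mathit{Any}$. They hold whenever the roles are equivalence relations and $\mathit{Any}$ is universal. A rooted kit has no auxiliary clauses.

**Lemma 6.** If $M$ has a kit, then $M$ has frames.

*Proof.* Using a new predicate $\mathit{Node}$, define:

$$
\begin{aligned}
\mathit{Top}(x,y)={}&\mathit{Node}(x),\Lambda_{\rm top}[S](x,y),\mathit{Node}(y)\\
\mathit{Or}(x,y,z)={}&\mathit{Node}(x),\Lambda_0[S](x,h),\Lambda_1[L](h,y),\Lambda_1[R](h,z),\mathit{Node}(y),\mathit{Node}(z)
\end{aligned}
$$

Let $\mathit{Leaf}(x)$ consist of $\mathit{Node}$ at $x,d_1,d_2$, all labels at $d_1,d_2$, and the links:

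$$
\begin{array}{lll}
\Lambda_0[S,L](x,h_1),&\Lambda_1[R](h_1,d_1),&\Lambda_0[S,L,R](d_1,h_3),\\
\Lambda_0[S,R](x,h_2),&\Lambda_1[L](h_2,d_2),&\Lambda_0[S,L,R](d_2,h_4)
\end{array}
$$

The program $\Pi$ consists of the auxiliary clauses, the clauses in (F2), and, for every label $N$ and $\rho\in\{L,R\}$, the clause

$$N(y)\leftarrow \mathit{Node}(y),\Lambda_2[\rho](y,h),\Lambda_1[S](h,x),\mathit{Node}(x),N(x).\tag{1}$$

All the required bodies are built by parallel composition and by gluing at ports, so they are instances of $\langle M\rangle$. The size bounds and (F2) are immediate.

*(F1).* The claim about $\mathit{Top}$ follows from (C2). Given $\mathit{Ctx}(x)$ and $\mathit{Or}(x,y,z)$, condition (C1) gives $\mathit{Ctx}(h)$ and $\Lambda_1[S](h,x)$. Applying it again gives $\mathit{Ctx}(y)$ and $\Lambda_2[L](y,h)$. Clause (1) now passes labels from $x$ to $y$. The argument for $z$ is the same.

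*(F3).* By (C1), every pair displayed in $\mathit{Leaf}(x)$ satisfies $\mathit{Ctx}$. We also obtain $\Lambda_1[L](h_1,x)$ and $\Lambda_1[R](h_2,x)$, which give the two matches of $\mathit{Or}$ at $x$. Condition (C2) gives $\mathit{Top}(x,x)$. Next, (C1) gives $\Lambda_1[L](h_3,d_1)$ and $\Lambda_1[R](h_3,d_1)$. Hence $\mathit{Or}(d_1,d_1,d_1)$ and $\mathit{Leaf}(d_1)$ match, with every $h$-pair sent to $h_3$. The same holds for $d_2$ and $h_4$.

*(F4).* Suppose first that the kit is not rooted. The elements of $W_j$ are $00,01,10,11$. Two elements are related:

- by $L$ if their first bits agree,
- by $R$ if their second bits agree, and
- by $S$ if the disjunctions of their bits agree.

Let $\mathit{Any}$ be universal. Let $\mathit{Node}$ hold at $\mathbf0=(00,00)$ and $\mathbf1=(11,11)$, and interpret the labels and $\mathit{Goal}$ as (F4) prescribes. Every relation is closed under bitwise disjunction.

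Links are connected. So in any match of $\Lambda[\rho](x,y)$, the second components of $x$ and $y$ are $\rho$-equivalent. It follows that $\mathit{Top}(x,y)$ forces $x=y$, that $\mathit{Or}(x,y,z)$ forces $x=y\vee z$, and that the body of (1) forces $y\le x$. Together with (C3), this shows that $W_j$ is a model of $\Pi$.

To match $J_j$, send $x$ and $\mathit{Ctx}(x)$ to $11$, send $h_1$ to $10$ and $h_2$ to $01$, and send $d_1,d_2,h_3,h_4$ to $00$. In each link, the collar takes the value of the port and the other vertices take the value of the head.

For a rooted kit, add an element $*$ with every role from $*$ to each of the other four elements. Use $\mathbf0=(*,00)$ and $\mathbf1=(*,11)$ instead, and make $*$ absorbing for the semilattice operation. In a match of a link, only $s$ can be sent to $*$, because all other vertices have incoming edges. A biconnected link remains connected when $s$ is deleted. So the same argument applies, with $s$ sent to $*$ in the match of $J_j$. ∎

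### 6.2 Fragments with a directed cycle

**Lemma 7.** If some $G\in\langle M\rangle$ has a directed cycle, then $M$ has a kit.

*Proof.* By biconnectedness, no single vertex separates $\{s,t\}$ from the cycle. Menger's theorem gives two disjoint undirected paths, from $s$ and from $t$, that meet the cycle only at their ends. Join them by going round the cycle against its direction. This gives a simple path $Z$ from $s$ to $t$ with a backward edge. After prefixing an edge by chain, $Z$ also has a forward edge. Let $\mu$ be the number of its vertices.

The auxiliary clauses say that $\mathit{Any}$ contains every role, and that $\mathit{Any}$ and the roles are transitive. These are instances of conjunction and chain. For each role $\rho$, we add the instance of $G$ with $\rho$ in the head and on $Z$, and with $\mathit{Any}$ on the other edges. Condition (C3) holds.

*Claim.* Suppose a directed $\rho$-path has an $\mathit{Any}$-edge from its end to its start. Then $\rho(u,v)$ is derived for all vertices $u,v$, possibly equal, at distance at least $\mu$ from both ends.

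Indeed, $\mathit{Any}$ is derived between all vertices of the path, and $\rho$ between all vertices in increasing order. Neither of $s,t$ reaches the other within $Z$. Send them to $u,v$. Send the other vertices that they reach within $Z$ to the last $\mu$ vertices of the path, in topological order. Send the rest of $Z$ to the first $\mu$ vertices in the same way, and the rest of $G$ anywhere on the path. This match proves the claim.

Let $\Lambda_0=\Lambda_1=\Lambda_2$ be a directed path with $2\mu+3$ edges. Its port is the middle edge, and its collar omits the first and last edges. Let $\mathit{Ctx}$ include an $\mathit{Any}$-edge from the end of the collar to its start. Let $\Lambda_{\rm top}$ be $G$ with an edge of the cycle replaced by $\Lambda_0$.

By the claim, $\mathit{Ctx}(x)$ makes all three roles universal on the two vertices of $x$. Given $\Lambda_i[\rho](x,y)$ as well, use this link in place of the middle edge of $\mathit{Ctx}(x)$. The claim then makes $\rho$ and $\mathit{Any}$ universal on the vertices of the link. This gives $\mathit{Ctx}(y)$. It also gives $\Lambda_{i+1}[\rho](y,x)$, with the whole collar sent to the vertices of $x$. So (C1) holds.

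The collar of $\Lambda_{\rm top}$ lies on a directed cycle, which gives the first part of (C2). For the second part, send all of $\Lambda_{\rm top}$ to the vertices of $x$. ∎

### 6.3 Acyclic fragments

Now suppose that every graph in $\langle M\rangle$ is acyclic. Up to taking mirror images, there are two cases.

**Rooted case.** In every graph of $\langle M\rangle$, every vertex is reachable from $s$.

Since $M$ is not directed, some graph has an edge $(s,v)$ such that $v$ does not reach $t$. Subdivide this edge by a vertex $t'$. Let $G_0$ be the resulting link, with port $(s,t')$. Neither of $t,t'$ reaches the other. Put $\Gamma=G_0$.

**Unrooted case.** Some graph has a vertex not reachable from $s$, and some graph has a vertex that does not reach $t$.

Take the first graph. Append an edge at $t$ by chain, and add an edge from $s$ to the new $t$ by conjunction. The set $U$ of vertices reachable from $s$ now contains the head but is still not everything.

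Call $u\in U$ an *entry* if it has an incoming edge $(w,u)$ with $w\notin U$. Entries exist because the graph is connected. Choose such an edge, taking $u$ to be $t$ or a non-sink if possible. Subdivide it into three edges and make the middle one the port. Call this link $G_1$. Build $G_2$ from the second graph by the mirror construction.

Let $\Gamma$ be $G_2$ glued to the port of $G_1$. The head of $G_1$ does not reach its port, and the port of $G_2$ does not reach its head. So there is no directed path in either direction between the head and the port of $\Gamma$.

In both cases, a *composite link* is obtained by gluing subdivisions of the basic links in sequence, each at the port of the previous one. The basic links are $G_0$ in the rooted case, and $G_1$ and $G_2$ in the unrooted case. The *tails* of a link are a new directed path leaving $t$ and, in the unrooted case, a new directed path of the same length entering $s$.

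**Lemma 8 (Reversal).** Let $X$ be a composite link $\Lambda$ with tails of any positive length. There are a composite link $\Lambda'$ and a homomorphism from $\Lambda'$ to a uniform subdivision of $X$ that exchanges head and port. Moreover, $\Lambda'$ has a collar that this homomorphism maps isomorphically onto the subdivided tails.

*Proof.* A *location* of $X$ is a vertex or a rational position inside an edge. Locations are ordered by reachability. A *placement* of a link sends vertices to locations, and edges to directed paths of positive length between the images of their ends. After subdividing $X$ by a common denominator, and each edge of the link according to its path, a placement becomes a homomorphism.

In the unrooted case, a pair of locations $u<v$ is *inner* if $u$ is not a source and $v$ is not a sink. In the rooted case, it is inner if $u=s$ and $v$ is not a sink. The head and port of every basic piece of $\Lambda$ are inner in $X$.

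We can *move* from one inner pair to another if some composite link has a placement with its head at the first and its port at the second. Moves compose by gluing.

*Sliding.* We can move between any two inner pairs on a common directed path. To see this, extend the path so that the pairs lie in its interior, apart from $s$ in the rooted case. Send the head and port of $\Gamma$ to the two pairs. By the choice of $\Gamma$, this assignment respects reachability. It extends, one vertex at a time, to all of $\Gamma$, because the interior of the path is a dense order without endpoints.

We next show how to move from the port to the head of each basic piece of $\Lambda$.

*A piece $G_0$.* By biconnectedness, an undirected path joins $t'$ to $t$ in the piece and avoids $s$. Let $Z$ be the set of sinks of $G_0$ other than $t$. Choose the path to avoid $Z$ if possible. We can slide the second component of the pair along this path, except through vertices of $Z$.

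If $Z$ cannot be avoided, it separates $t$ from $t'$ in $G_0-s$. Suppose we must pass from an edge $e_1$ to an edge $e_2$, both entering a sink. Place $G_0$ with $s$ at $s$ and all of $Z$ at that sink. Place the component of $t$ in $G_0-s-Z$ inside $e_1$, and the remaining vertices inside $e_2$, in topological order. This moves from an inner pair on $e_1$ to an inner pair on $e_2$. Slides do the rest.

*A piece $G_1$.* Let $(s,t)$ be its head, let $u$ be the chosen entry, and let $P$ be a directed path from $s$ to $u$.

If $u$ is not a sink of $X$, slide from the port to a pair inside an edge leaving $u$. Then slide back along $P$ to a pair inside an edge entering $s$, and from there to the head.

If $u$ is a sink of $X$, then it is a sink of $G_1$ other than $t$. By the choice of $u$, the same is true of every entry. Place $G_1$ with all its entries at $u$. Place the rest of $U$ inside the last edge of the subdivided $(w,u)$, and the vertices outside $U$ inside the last edge of $P$, in topological order. This is a placement, because every edge between $U$ and its complement ends at an entry. It moves from an inner pair on $(w,u)$ to an inner pair on $P$. Slides complete the move as before.

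*A piece $G_2$.* This is the mirror image of the previous case.

Composing these moves takes us from the port of $\Lambda$ to its head. Finish with a slide from the head to itself, along a directed path that includes the tails.

In this last copy of $\Gamma$, choose a directed path from the second vertex of the port to a sink. In the unrooted case, also choose one from a source to the first vertex of the port. These paths have positive length and avoid the head of $\Gamma$. Moving their outer ends to the outer ends of the tails leaves a valid placement. After subdivision, the paths map isomorphically onto the tails, and we take them as the collar. ∎

**Lemma 9.** If every graph in $\langle M\rangle$ is acyclic, then $M$ has a kit.

*Proof.* Start with $\Lambda_0=\Gamma$. Its collar is the edge after the port and, in the unrooted case, the edge before it.

Apply Lemma 8 to $\Lambda_0$, with tails isomorphic to its collar, to obtain $\Lambda_1$. Subdivide $\Lambda_0$ by the factor that the lemma provides. Apply the lemma to $\Lambda_1$ in the same way to obtain $\Lambda_2$, and subdivide both $\Lambda_0$ and $\Lambda_1$ by the new factor. Uniform subdivision preserves homomorphisms, and the three collars are now isomorphic.

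We use no auxiliary clauses and no $\mathit{Any}$-literals. Each link supplies $\mathit{Ctx}$ at its port through its collar, and $\mathit{Ctx}(x)$ supplies tails at $x$. The homomorphisms of Lemma 8 therefore give (C1).

Let $\Lambda_{\rm top}$ be $\Lambda_1$ glued to the port of $\Lambda_0$, with the collar of $\Lambda_1$. The first part of (C2) is immediate, and the second follows from (C1). ∎

### 6.4 Summary

*Proof of Theorem 1.* Part 1 follows from Lemma 1 and Propositions 1 and 2. If $M$ is not directed, then $M$ or its mirror image has a kit, by Lemmas 7 and 9, and so has frames, by Lemma 6. Swapping all arguments does not affect learnability. Parts 2 and 3 thus follow from Propositions 3, 4, and 5. ∎

## 7 Conclusions and further work

We have determined which sets of biconnected dyadic metarules that derive chain and conjunction allow efficient learning from entailment. There are exactly two maximal learnable fragments, the forward one and the backward one. Membership in either can be checked one metarule at a time by graph search.

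This boundary differs from the one given by logical reduction. The forward fragment contains an orientation of every clause in the irreducible family of [9], so it has no finite derivation reduction. It is nevertheless learnable. The fragment derived by chain, conjunction, and inverse has three generators and, under Assumption 1, is not even weakly predictable. It follows, under the same assumption, that the dependence on the number of variables in [13] cannot be made polynomial by any change of hypothesis language, including predicate invention.

### 7.1 Limitations and future work

The dichotomy does not cover other arities, metarules that are not biconnected, or sets that lack chain or conjunction. The hardness results do extend to every fragment that contains a hard one.

Our lower bounds are superpolynomial, and we have not determined their exact rate.

The positive result needs membership queries and a target whose predicates are all known. Its hypotheses may also lie outside $\langle M\rangle$. It would be useful to know when they can be kept inside the fragment, and how Algorithm 1 compares with MIL systems in practice.
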